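# A SHORT PROOF OF THE CHARACTERIZATION OF SATURATED LINEAR NETWORKS WITH A MAXIMUM NUMBER OF FIXED POINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Botelho characterized the Brain-State-in-a-Box networks on $[0,1]^n$ that have $3^n-2^n+1$ fixed points, the largest possible finite number, by the signs of exponentially many determinants. We give a short, self-contained proof of this theorem by means of a maximum principle. The proof also shows that the determinant conditions reduce to $n^2$ linear inequalities: the off-diagonal weights are negative, and each row of weights has sum greater than $1$.

## 1. INTRODUCTION

In the Brain-State-in-a-Box (BSB) model of Anderson, Silverstein, Ritz and Jones [1], the activity of $n$ neurons is a point of a cube. One time step multiplies this point by a matrix of weights and clips the result back into the cube. Fixed points play the role of stored patterns, so it is natural to ask how many there can be and which weights produce the most.

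Matrix theory has long been applied to the fixed points of such models. Greenberg [5] and Hui and Żak [6] used diagonal dominance to study the stable equilibria of BSB networks. Curto, Geneson and Morrison [4] described the fixed points of competitive threshold-linear networks by signs of determinants. For the cube $[0,1]^n$, Botelho [3] showed that a finite fixed point set has at most $3^n-2^n+1$ elements, and characterized equality by a family of determinant inequalities [3, Theorem 3.2]. That proof, the only earlier one we know, uses Cramer's rule, a cofactor identity, and an induction on the dimension of the faces.

In this paper we prove Botelho's theorem by showing that each of its two sides is equivalent to the same $n^2$ linear inequalities (Theorem 3.2). The count by faces is taken from [3] and is reproved below. So is the use of edges to obtain strict inequalities, which is the first step of the induction in [3]. Our contribution is the observation that this first step already gives enough. Its inequalities imply a maximum principle, which handles every face at once. The principle itself (Lemma 3.1) is a classical argument for diagonally dominant matrices and $M$-matrices; see [7] and [2, Ch. 6]. No result from the references is assumed.

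## 2. BASIC DEFINITIONS AND NOTATION

Let $n\ge1$, $N=\{1,\dots,n\}$ and $\mathcal H=[0,1]^n$. We write $\mathbf O$ for the origin, $e_1,\dots,e_n$ for the standard basis, and $\mathbf 1=e_1+\dots+e_n$.

**Definition 2.1.** The *saturated linear network* with real $n\times n$ connecting matrix $W=[\omega_{ij}]$ is the map $T:\mathcal H\to\mathcal H$ given by
$$T(x)_i=\sigma\big((Wx)_i\big),\qquad \sigma(t)=\min\{1,\max\{0,t\}\}.$$

Put $M=[m_{ij}]=W-I$, and let $r_i=\sum_j m_{ij}$ be the row sums of $M$. For $F\subseteq N$, let $M_F$ be the principal submatrix of $M$ indexed by $F$, with the convention $\det M_\emptyset=1$.

**Definition 2.2.** Let $A_0,A_1$ be disjoint subsets of $N$, and let $F=N\setminus(A_0\cup A_1)$. The *face of type* $(A_0,A_1)$ consists of the points $x$ with $x_i=0$ on $A_0$, $x_i=1$ on $A_1$, and $0<x_i<1$ on $F$. It is *adjacent* (to $\mathbf O$) if $A_1=\emptyset$, and *non-adjacent* otherwise.

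The $3^n$ faces partition $\mathcal H$, and $2^n$ of them are adjacent. Since $T(x)_i=\sigma(x_i+(Mx)_i)$, a point $x$ of the face of type $(A_0,A_1)$ is fixed if and only if
$$(Mx)_i\le0\ \text{ on }A_0,\qquad (Mx)_i=0\ \text{ on }F,\qquad (Mx)_i\ge0\ \text{ on }A_1. \tag{1}$$

**Proposition 2.1** ([3]). *Suppose that the fixed point set of $T$ is finite. Then no face contains two fixed points, and $\mathbf O$ is the only fixed point lying in an adjacent face.*

*Proof:* By (1), the fixed points in a given face form a convex set, and a finite convex set has at most one element. If $x\ne\mathbf O$ is a fixed point in an adjacent face, then the infinitely many points $\lambda x$, $0<\lambda\le1$, lie in that face and satisfy (1). □

## 3. NETWORKS WITH A MAXIMUM NUMBER OF FIXED POINTS

The origin is always fixed and there are $3^n-2^n$ non-adjacent faces, so Proposition 2.1 gives the following bound.

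**Theorem 3.1** ([3]). *A finite fixed point set of $T$ has at most $3^n-2^n+1$ elements. Equality holds exactly when every non-adjacent face contains a fixed point.*

We now define the determinants that appear in Botelho's characterization. Let $A_0,A_1\subseteq N$ be disjoint and let $i\in A_0\cup A_1$. Replace column $i$ of $M$ by the sum of the columns of $M$ indexed by $A_1$, and then keep only the rows and columns indexed by $F\cup\{i\}$. Call the determinant of the resulting matrix $D_i(A_0,A_1)$. In [3], where $M$ is called $\widetilde{\mathbf W}$, this number is written $\det\big(\mathcal L_{A_0\cup A_1\setminus\{i\}}\circ\mathcal L^i_{A_1}\big)(\widetilde{\mathbf W})$.

Botelho's theorem is the equivalence of (a) and (b) below.

**Theorem 3.2.** *For every real $n\times n$ matrix $W$, the following are equivalent.*

**(a)** *$T$ has exactly $3^n-2^n+1$ fixed points.*

**(b)** *$\det M\ge0$ and, for all disjoint $A_0,A_1\subseteq N$ with $A_1\ne\emptyset$,*
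$$D_i(A_0,A_1)>0\ \text{ for } i\in A_1,\qquad D_i(A_0,A_1)<0\ \text{ for } i\in A_0.$$

**(c)** *$m_{ij}<0$ for all $i\ne j$, and $r_i>0$ for all $i$.*

For example, the weights $\omega_{ii}=n+1$ and $\omega_{ij}=-1$ $(i\neq j)$ satisfy (c), so the bound is attained for every $n$. The proof of the theorem rests on the following maximum principle.

**Lemma 3.1.** *Assume (c), and let $x\in\mathbf R^n$ be nonzero.*

(i) *If $x_i=\max_j x_j\ge0$, then $(Mx)_i>0$.*

(ii) *If $x_i=\min_j x_j\le0$, then $(Mx)_i<0$.*

*Moreover, $\det M_F>0$ for every $F\subseteq N$.*

*Proof:* By (c),
$$(Mx)_i=r_ix_i+\sum_{j\ne i}|m_{ij}|\,(x_i-x_j).$$
In case (i) every term on the right is nonnegative, and they all vanish only if $x=\mathbf O$. This proves (i), and (ii) is (i) applied to $-x$.

Let $F\neq\emptyset$, and suppose that $M_F+tI$ is singular for some $t\ge0$. Extend a nonzero vector of its kernel by zeros to a vector $y\in\mathbf R^n$. After a change of sign if necessary, a largest coordinate $y_i$ is positive. Then $i\in F$ and $(My)_i=-ty_i\le0$, contradicting (i). So the monic polynomial $\det(M_F+tI)$ has no root in $[0,\infty)$, and is therefore positive at $t=0$. □

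*Proof of Theorem 3.2:*

**(c) implies (a) and (b).** Fix a face, of type $(A_0,A_1)$. Since $M_F$ is invertible, there is exactly one $x\in\mathbf R^n$ with
$$x_i=0\ \text{ on }A_0,\qquad x_i=1\ \text{ on }A_1,\qquad (Mx)_i=0\ \text{ on }F.$$
By (1), the face contains no fixed point other than possibly $x$. If $A_1=\emptyset$, then $x=\mathbf O$.

Let $A_1\ne\emptyset$. Then $\max_j x_j\ge1$, and by (i) this maximum is not attained on $F$. Hence it equals $1$ and is attained exactly on $A_1$. Likewise, if $\min_j x_j\le0$, then by (ii) this minimum is not attained on $F$, so it equals $0$ and is attained exactly on $A_0$. If instead $\min_j x_j>0$, then $A_0$ is empty. In both cases, applying (i) on $A_1$ and (ii) on $A_0$, we obtain
$$0<x_i<1\ \text{ on }F,\qquad (Mx)_i>0\ \text{ on }A_1,\qquad (Mx)_i<0\ \text{ on }A_0. \tag{2}$$
Thus $x$ lies in the face and is fixed. The fixed points of $T$ are therefore $\mathbf O$ and one point in each non-adjacent face, which proves (a).

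Now let $i\in A_0\cup A_1$. In the matrix defining $D_i(A_0,A_1)$, add $x_j$ times the column indexed by $j$ to the column indexed by $i$, for each $j\in F$. The latter column becomes the restriction of $Mx$ to $F\cup\{i\}$, whose only nonzero entry is on the diagonal. Hence
$$D_i(A_0,A_1)=(Mx)_i\,\det M_F. \tag{3}$$
The lemma gives $\det M_F>0$ and $\det M>0$, so (b) follows from (2).

**(b) implies (c).** When $A_0=N\setminus A_1$, the determinant has order one, and $D_i(A_0,A_1)=\sum_{j\in A_1}m_{ij}$. Taking $A_1=\{j\}$ with $j\ne i$ gives $m_{ij}<0$. Taking $A_1=N$ gives $r_i>0$.

**(a) implies (c).** By Theorem 3.1, every non-adjacent face contains a fixed point. Fix $i\in N$. The vertex $e_i$ is fixed, so (1) gives $m_{ii}\ge0$ and $m_{ki}\le0$ for $k\ne i$. If $m_{ii}=0$, then $e_i/2$ is fixed as well, contrary to Proposition 2.1. Hence $m_{ii}>0$, which is (c) when $n=1$.

Let $n\ge2$ and $j\ne i$. The edges $\{e_j+te_i:0<t<1\}$ and $\{\mathbf 1-se_i:0<s<1\}$ are non-adjacent faces. At their fixed points the equation $(Mx)_i=0$ gives, respectively,
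$$m_{ij}=-t\,m_{ii}<0\qquad\text{and}\qquad r_i=s\,m_{ii}>0.$$
This is (c). □

**Remark 3.1.** Identity (3) is a case of Schur's formula for a block determinant. It takes the place of [3, Lemma 3.1], and an analogue for threshold-linear networks is [4, equation (2.15)].

**Remark 3.2.** Since $D_i(\emptyset,\{i\})=\det M$, the clause $\det M\ge0$ in (b) is redundant. We kept it to match [3]. If the condition $\{i\}\subset A_0\cup A_1$ in [3] is read as a proper inclusion, the pairs $(\emptyset,\{i\})$ drop out of (b). For $n\ge2$ our proof covers that reading unchanged, because (c) was deduced only from pairs with $A_0\cup A_1=N$. For $n=1$ the pair cannot be dropped, as $W=[1]$ shows.

## 4. CONCLUSIONS

A saturated linear network has $3^n-2^n+1$ fixed points precisely when
$$\omega_{ij}<0\quad(i\ne j)\qquad\text{and}\qquad \omega_{ii}>1+\sum_{j\ne i}|\omega_{ij}|\quad(i\in N).$$
In neural terms, every neuron inhibits every other, and the self-excitation of each neuron exceeds the total inhibition it can receive by more than $1$. These inequalities can be read off from the vertices and edges of the cube, or from the determinants of order one in Botelho's list. The maximum principle then supplies the fixed points in all higher-dimensional faces and the signs of all larger determinants, without induction or Cramer's rule. In particular, whether a network attains the bound can be decided with $O(n^2)$ additions and comparisons.

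## REFERENCES

[1] J. A. Anderson, J. W. Silverstein, S. A. Ritz, and R. S. Jones, *Distinctive features, categorical perception, and probability learning: some applications of a neural model*, Psychological Review **84** (1977), 413–451.

[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[3] F. Botelho, *A characterization of a class of piecewise linear models with a maximum number of fixed points*, Topology Proceedings.

[4] C. Curto, J. Geneson, and K. Morrison, *Fixed points of competitive threshold-linear networks*, Neural Computation **31** (2019), 94–155. Numbering as in arXiv:1804.00794.

[5] H. J. Greenberg, *Equilibria of the brain-state-in-a-box (BSB) neural model*, Neural Networks **1** (1988), 323–324.

[6] S. Hui and S. H. Żak, *Dynamical analysis of the brain-state-in-a-box (BSB) neural models*, IEEE Transactions on Neural Networks **3** (1992), 86–94.

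[7] O. Taussky, *A recurring theorem on determinants*, American Mathematical Monthly **56** (1949), 672–676.
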